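\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{applemma}{Lemma}
\renewcommand{\theapplemma}{\Alph{applemma}}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Part}{\mathcal{P}}
\newcommand{\Lb}{\underline{L}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\DD}{\mathbb{D}_\ell}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathtt{p}}
\newcommand{\gfb}{\textsc{gf.Boost}}

\title{Boosting Generative Forests: a Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the convergence theorem of Nock and Guillame-Bert for generative forests. It states that, under a weak learning assumption, $J$ splits in $T$ trees reduce a likelihood ratio risk by an amount proportional to $\kappa T\log(1+J/T)$, for some constant $\kappa>0$. We give a short proof for all strictly proper differentiable losses, with an explicit $\kappa$ that does not depend on $J$. Its core is two applications of the definition of properness. The original paper adds that $\kappa$ can be chosen from the loss alone. This is false: under its assumption, $\kappa$ must decay like $1/T$, as ours does. When weak learning is measured against the whole current forest, the same argument gives the announced rate and constant, with a factor of two to spare.
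\end{abstract}

\section{Introduction}\label{sec-intro}

Few generative models for tabular data come with a convergence rate for training. The generative forests of Nock and Guillame-Bert \cite{ngGF} do. Their algorithm, \gfb, grows $T$ trees one split at a time so as to separate the data measure $R$ from the uniform measure. The main theorem of \cite[Section 5]{ngGF} concerns any strictly proper differentiable loss $\ell$ and any number of splits $J$ that is a multiple of $T$. Under a weak learning assumption with parameters $\gamma,\rho$, it bounds the risk $\DD$ of the final generator $G_J$:
\begin{equation}\label{eq-main}
\DD(R,G_J)\;\le\;\DD(R,G_0)-\frac{\kappa\gamma^2\rho^2}{8}\cdot T\log\Big(1+\frac JT\Big)
\qquad\text{for some constant }\kappa>0.
\end{equation}
(Our $\rho$ is their upright kappa.) The sentence after the theorem proposes the value $\kappa_\ell:=\inf(\ell_{-1}'-\ell_1')$ for $\kappa$.

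\medskip\noindent\textbf{In this paper}, we prove \eqref{eq-main} from first principles. The idea is that after a split, properness makes the new prediction at least as good as the old one moved by a fixed step in the right direction. The gain from that step has a lower bound that is \emph{affine} in the edge of the split, so it can simply be summed over cells. No auxiliary boosting algorithm, convex duality or second-order estimate is needed.

The constant requires care. With $\kappa=\kappa_\ell$, inequality \eqref{eq-main} cannot be proved from the assumption of \cite{ngGF}, because it is false (Table~\ref{tab-intro}). We show the following.
\begin{itemize}[noitemsep]
\item Under the unchanged assumption of \cite{ngGF}, \eqref{eq-main} holds with an explicit $\kappa>0$ that is independent of $J$ and of the run. It depends on $T$ and on a bound on the density of $R$ (Theorem~\ref{th-boost}(i)).
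\item Neither of these two dependences can be removed, and the one on $T$ has the optimal order (Proposition~\ref{prop-ex}).
\item If the assumption is evaluated on the cells of the current forest, \eqref{eq-main} holds with a $\kappa\ge2\kappa_\ell$ that is positive and independent of $J$, $T$ and $R$ (Theorem~\ref{th-boost}(ii)).
\end{itemize}
The proofs are in the Appendix. They use no result from \cite{ngGF} or from the other papers cited.

\begin{table}[t]
\centering
\begin{tabular}{lrrrr}\toprule
number of stumps, $T=J$ & $1$ & $6$ & $7$ & $500$\\\midrule
left side of \eqref{eq-main} & $0$ & $0$ & $0$ & $0$\\
right side of \eqref{eq-main} for $\kappa=\kappa_\ell$ & $0.0140$ & $0.0004$ & $-0.0023$ & $-1.3371$\\\bottomrule
\end{tabular}
\caption{One binary feature, the sample $(0,1,1,1)$, the square loss and prior $1/2$. Every stump satisfies the assumption of \cite{ngGF} with $\gamma=1/4$ and $\rho=1/2$, but only the first one changes the model (Section~\ref{sec-ex}).}
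\label{tab-intro}
\end{table}

\section{Related work}\label{sec-rel}

The argument in \cite{ngGF} has two stages. It first converts the generative risk into a supervised one, starting from a formula of \cite{ngGT}. It then reduces \gfb{} to the general booster of Mansour, Nock and Williamson \cite{mnw} and sketches how to adapt the analysis of that booster. We keep the first stage. Our Lemma~\ref{lem-risk} is equivalent to \cite[Lemma A]{ngGF} and is an instance of the link between regret and density ratios due to Menon and Ong \cite{mo}. We prove it directly from Savage's observation that a proper loss supplies the tangents of its Bayes risk \cite{sav}. We replace the second stage by Lemma~\ref{lem-split}.

The closest arguments to ours are for a single decision tree. The plan of bounding the gain of a split and summing a harmonic series is due to Kearns and Mansour \cite{km}, and so in substance is identity \eqref{eq-move}. The shortest version we know is that of Blanc, Lange, Malik and Tan \cite{blmt}, who bound the gain by a squared covariance. This needs a Bayes risk with second derivative bounded away from zero. For such losses it gives a better numerical constant than our affine bound, but it does not reach all the losses in \eqref{eq-main}. Bao and Takatsu \cite{bt} show, through moduli of convexity, that strict properness alone yields a non-vacuous regret bound; our inequality \eqref{eq-step} is an elementary bound of that kind. Moving a prediction by a fixed step to lower a potential is familiar from multicalibration \cite{hkrr}. We know of no earlier correction to \eqref{eq-main}.

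\section{Basic definitions}\label{sec-def}

Let $U$ be the uniform probability measure on a bounded domain $\X$, and let $R$ be the data measure. The risk in \cite{ngGF} is defined through the density $r:=\mathrm dR/\mathrm dU$. We fix a finite bound $B\ge1$ on $r$. One exists whenever an empirical measure has a density, since its support is finite. (Section~\ref{sec-boost} also treats the case where there is no density.)

Fix a prior\footnote{The risk \eqref{eq-lrr} is degenerate for $\pi\in\{0,1\}$.} $\pi\in(0,1)$ and put $M:=\pi R+(1-\pi)U$. Sets of $M$-measure zero are discarded throughout. The \emph{posterior} and the \emph{weight} of a set $C$, and the \emph{edge} of a predicate $\p$ on $C$, are
\[
\eta(C):=\frac{\pi R(C)}{M(C)},\qquad
w(C):=2\eta(C)(1-\eta(C)),\qquad
e(C,\p):=\big|R(\p\mid C)-U(\p\mid C)\big|.
\]
If $w(C)=0$, one of the conditional probabilities is undefined and we set $e(C,\p):=0$. Logarithms are natural.

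\medskip\noindent\textbf{Loss functions} A loss $\ell$ consists of two partial losses $\ell_1,\ell_{-1}$ on $[0,1]$. They are finite, except that $\ell_1(0)$ and $\ell_{-1}(1)$ may be $+\infty$, with $0\cdot\infty:=0$. Predicting $u$ when the positive class has probability $v$ costs
\[
L(v,u):=v\,\ell_1(u)+(1-v)\,\ell_{-1}(u).
\]
The Bayes risk is $\Lb(v):=L(v,v)$. All our losses are \emph{strictly proper}, meaning that $L(v,u)>\Lb(v)$ for $u\ne v$, and \emph{differentiable}, meaning that both partial losses are differentiable on $(0,1)$. Symmetry is not assumed. As a finite-valued minimum of affine functions on $[0,1]$, $\Lb$ is concave and bounded.

Put $\psi:=\ell_{-1}-\ell_1$ on $(0,1)$. Then $v\mapsto L(v,u)$ has slope $-\psi(u)$, and $\kappa_\ell=\inf\psi'$. For $t\in(0,1)$ and $\varepsilon\in(0,1]$, define
\[
\omega(t):=\inf_{0<u<1-t}\{\psi(u+t)-\psi(u)\},\qquad
c(\varepsilon):=\frac\varepsilon2\,\omega\Big(\frac\varepsilon2\Big).
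\]

\begin{lemma}\label{lem-c}
For all $\varepsilon\in(0,1]$, we have $c(\varepsilon)>0$ and $c(\varepsilon)\ge\kappa_\ell\,\varepsilon^2/4$.
\end{lemma}

We work with $c$ because $\kappa_\ell$ can vanish, contrary to a remark in \cite{ngGF}. For example, take $\Lb(u)=(1-(2u-1)^4)/8$, $\ell_1=\Lb+(1-u)\Lb'$ and $\ell_{-1}=\Lb-u\Lb'$. This polynomial loss is strictly proper because $\Lb$ is strictly concave, yet $\psi(u)=(2u-1)^3$ has $\psi'(1/2)=0$.

Finally, let
\[
u_z:=\frac{\pi z}{\pi z+1-\pi},\qquad \Phi(z):=-(\pi z+1-\pi)\,\Lb(u_z)\qquad(z\ge0),
\]
and let $D_\Phi(z\|z'):=\Phi(z)-\Phi(z')-(z-z')\Phi'(z')$, with $D_\Phi(0\|0):=0$. The \emph{likelihood ratio risk} of a generator $G$ is
\begin{equation}\label{eq-lrr}
\DD(R,G):=\E_U\big[D_\Phi(r\,\|\,\mathrm dG/\mathrm dU)\big].
\end{equation}
This is the risk of \cite{ngGF}, since $\Phi$ is $\pi$ times their perspective transform of $-\Lb$.

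\section{Generative forests: models and risk}\label{sec-mod}

\noindent\textbf{Architecture} A tree splits $\X$ recursively by predicates on single features, so its leaves partition $\X$. A forest of $T$ trees defines the common refinement $\Part$ of their $T$ partitions. We call the elements of $\Part$ \emph{cells}.

\medskip\noindent\textbf{The generator} To draw an observation, one descends all the trees, taking each branch with its $R$-probability conditional on all earlier branches. One then samples uniformly in the cell reached. The conditional probabilities telescope, so cell $C$ is reached with probability $R(C)$. The generator $G$ therefore has density $\mathrm dG/\mathrm dU=R(C)/U(C)$ on $C$. Its risk is governed by the usual splitting criterion of decision trees,
\[
\LL(\Part):=\sum_{C\in\Part}M(C)\,\Lb(\eta(C)).
\]

\begin{lemma}\label{lem-risk}
We have $\DD(R,G)=\LL(\Part)+\E_U[\Phi(r)]$. The last term is finite and does not depend on the forest.
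\end{lemma}

\section{Boosting generative forests using properness}\label{sec-boost}

\noindent\textbf{The algorithm} \gfb{} starts with $T$ roots. At iteration $j=1,\dots,J$, it selects a tree, a leaf of that tree and a predicate $\p_j$, and splits the leaf by $\p_j$. Let $A_j\subseteq\X$ be the support of the leaf and $n_j$ the number of leaves of the tree before the split. Let $\Part_j$ and $G_j$ be the partition and the generator after the split. Thus $\Part_0=\{\X\}$, and $\Part_j$ arises by cutting along $\p_j$ every cell of $\Part_{j-1}$ inside $A_j$. The implementation in \cite{ngGF} selects the $R$-heaviest leaf of the forest and looks for a predicate minimizing $\LL$. Our theorem allows any selection rule.

\medskip\noindent\textbf{Weak learning} The assumption of \cite{ngGF} is the following.

\begin{definition}[WLA$(\gamma,\rho)$]\label{def-wla}
For given $\gamma,\rho\in(0,1]$, every iteration $j$ satisfies
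\[
\textup{\textbf{(a)}}\ \ M(A_j)\ge1/n_j,\qquad
\textup{\textbf{(b)}}\ \ e(A_j,\p_j)\ge\gamma,\qquad
\textup{\textbf{(c)}}\ \ \eta(A_j)\ge\rho.
\]
\end{definition}

The appendix of \cite{ngGF} uses a two-sided form of (c), which we call \textbf{(c$'$)}: $\rho\le\eta(A_j)\le1-\rho$. It implies $w(A_j)\ge\rho$, because $2u(1-u)\ge\min\{u,1-u\}$.

None of these conditions involves the other trees. To state conditions that do, write $\E_j$ for the average over the cells $C\in\Part_{j-1}$ inside $A_j$, with probabilities $M(C)/M(A_j)$.

\begin{definition}[WLA$^*(\gamma,\rho)$]\label{def-wlastar}
For given $\gamma,\rho\in(0,1]$, every iteration $j$ satisfies
\[
\textup{\textbf{(a$^*$)}}\ \ M(A_j)\ge\frac1{\lceil j/T\rceil},\quad
\textup{\textbf{(b$^*$)}}\ \ \E_j[w(C)\,e(C,\p_j)]\ge\gamma\,\E_j[w(C)],\quad
\textup{\textbf{(c$^*$)}}\ \ \E_j[w(C)]\ge\rho.
\]
\end{definition}

For $T=1$, this follows from (a), (b) and (c$'$). For general $T$, condition (a$^*$) is (a) when the trees take turns. It also holds for the $M$-heaviest leaf of the forest, since some tree has at most $\lceil j/T\rceil$ leaves before iteration $j$.

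The other two conditions have their usual meaning in boosting. Give an example with label $y\in\{0,1\}$ in cell $C$ the weight $|y-\eta(C)|$, as \cite{mnw} does. The mean weight at the leaf is then $\E_j[w(C)]$. The normalized edge of $\p_j$, seen as a $\pm1$-valued hypothesis, is
\begin{equation}\label{eq-edge}
\frac{\big|\E_j\big[w(C)\,(R(\p_j\mid C)-U(\p_j\mid C))\big]\big|}{\E_j[w(C)]}.
\end{equation}
The assumption of \cite{mnw} asks that \eqref{eq-edge} be at least $\gamma$, which implies (b$^*$). The proof sketch in \cite{ngGF} uses $e(A_j,\p_j)$ in place of \eqref{eq-edge}. The two agree when the leaf is a single cell, but not in general, and this is where that argument fails.

\medskip\noindent\textbf{Boosting} Let $\Delta_J:=\DD(R,G_0)-\DD(R,G_J)$.

\begin{theorem}\label{th-boost}
Let $\ell$ be strictly proper and differentiable, and let $J$ be a positive multiple of $T$.
\begin{enumerate}[label=\textup{(\roman*)}]
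\item Assume \textup{WLA}$(\gamma,\rho)$. Let $\beta>0$ be any lower bound on the weights $w(A_j)$; one can always take $\beta=2\rho(1-\pi)/B$. Then
\[
\Delta_J\ge c(\gamma\beta)\cdot\log(1+J/T).
\]
That is, \eqref{eq-main} holds with $\kappa=8c(\gamma\beta)/(\gamma^2\rho^2T)>0$.
\item Assume \textup{WLA}$^*(\gamma,\rho)$. Then
\[
\Delta_J\ge c(\gamma\rho)\cdot T\log(1+J/T).
\]
That is, \eqref{eq-main} holds with $\kappa=8c(\gamma\rho)/(\gamma^2\rho^2)$, which is positive and at least $2\kappa_\ell$.
\end{enumerate}
\end{theorem}

Part (i) is the theorem of \cite{ngGF} as stated there, with the constant made explicit. Under (c$'$) we may take $\beta=\rho$, which removes $B$ and gives $\kappa\ge2\kappa_\ell/T$.

Part (ii) also applies to the implemented choice of leaf. The $R$-heaviest leaf has $M(A_j)\ge\pi R(A_j)\ge\pi/\lceil j/T\rceil$. So (b$^*$) and (c$^*$) alone give the bound of (ii) multiplied by $\pi$, by the same proof. For the recommended prior $\pi=1/2$, this yields \eqref{eq-main} with $\kappa=\kappa_\ell$.

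An empirical measure on continuous features has no density, so \eqref{eq-lrr} is undefined. In view of Lemma~\ref{lem-risk}, we then define $\Delta_J$ as $\LL(\Part_0)-\LL(\Part_J)$. The theorem and its proof are unchanged, except that the formula for $\beta$ involving $B$ is unavailable. One can take $\beta=\rho$ under (c$'$), and otherwise $\beta=\min_jw(A_j)$, which is positive by (b).

\section{Counterexamples}\label{sec-ex}

Let $\X=\{0,1\}^d$ and $\pi=1/2$. Under $R$, let the coordinates be independent, each equal to $1$ with a rational probability $\theta\in(0,1)$. Then $R$ is an empirical measure with full support. We run \gfb{} with the $R$-heaviest leaf and a best split of that leaf into two nonempty parts, in three settings:
\begin{center}
\begin{tabular}{llll}\toprule
 & size & $d$ & $\theta$\\\midrule
\textsc{repeat} & $J=T$ & $1$ & $3/4$\\
\textsc{fresh} & $J=T$ & $T$ & $3/4$\\
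\textsc{path} & $T=1$, $J\ge2$ & $J$ & $1-1/(2J)$\\\bottomrule
\end{tabular}
\end{center}

\begin{proposition}\label{prop-ex}
Let $\ell$ be strictly proper and differentiable, and put $K:=\Lb(1/2)-\min\{\Lb(0),\Lb(1)\}$. All three runs satisfy \textup{WLA}$(1/4,1/2)$ and $\Delta_J\le K$. Hence, in each of them, \eqref{eq-main} forces
\[
\kappa\le\frac{512\,K}{T\log(1+J/T)}.
\]
Moreover, \textup{\textsc{repeat}} and \textup{\textsc{fresh}} satisfy \textup{(a$^*$)} and \textup{(c$'$)}. The first also satisfies \textup{(c$^*$)} with $\rho=4/9$, and the second satisfies \textup{(b$^*$)} with $\gamma=1/4$.
\end{proposition}

\noindent\textbf{Dependence on the number of trees} In \textsc{repeat}, the data, $B$, $\gamma$ and $\rho$ stay fixed as $T$ grows. So the factor $1/T$ in Theorem~\ref{th-boost}(i) is necessary for every loss, even under (c$'$). For the square loss, $\kappa_\ell=2$ and $\Delta_J=1/60$, whereas \eqref{eq-main} with $\kappa=\kappa_\ell$ promises $\Delta_J\ge T\log(2)/256$. This fails for all $T\ge7$. Forbidding duplicate splits does not help, since every split in \textsc{fresh} uses a new feature. The two runs also show that in Theorem~\ref{th-boost}(ii) one can replace neither (b$^*$) by (b) nor (c$^*$) by (c$'$).

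\medskip\noindent\textbf{Dependence on the data} In \textsc{path}, $T$, $\gamma$ and $\rho$ are fixed, yet $\kappa$ must tend to zero. So under the one-sided condition (c), no constant works for all data and all $J$, even with one tree.

\section{Conclusion}

The convergence of \gfb{} follows from one inequality for proper losses, summed over cells and iterations. Applied to the largest tree, it proves the theorem of \cite{ngGF} with a constant of optimal order $1/T$. Applied to the whole forest, it gives the announced constant, provided that the splits have an edge over what the forest has already learned. Whether the splits found in practice satisfy WLA$^*$ with useful parameters is an empirical question that we have not studied.

\clearpage
\appendix
\renewcommand{\thesection}{\Roman{section}}
\begin{center}\Large\textbf{Appendix}\end{center}

\section{Proofs}

\subsection{Proof of Lemma \ref{lem-c}}

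For $u\neq v$ in $(0,1)$, strict properness gives
\[
(v-u)(\psi(v)-\psi(u))=[L(v,u)-\Lb(v)]+[L(u,v)-\Lb(u)]>0.
\]
So $\psi$ is strictly increasing. Every interval $[u,u+t]\subset(0,1)$ contains one of the finitely many intervals $[kt/2,(k+1)t/2]\subset(0,1)$ with $k$ an integer. Hence $\omega(t)>0$. The mean value theorem gives $\omega(t)\ge\kappa_\ell\,t$. Take $t=\varepsilon/2$. \qed

\subsection{Proof of Lemma \ref{lem-risk}}

On a cell $C$, the generator has density $z':=R(C)/U(C)$, and $u:=u_{z'}$ equals $\eta(C)$. Consider the affine function
\[
a(z):=\pi z\,\ell_1(u)+(1-\pi)\,\ell_{-1}(u)=(\pi z+1-\pi)\,L(u_z,u).
\]
If $z'>0$, properness gives $\Phi\ge-a$, with equality at $z'$. So $-a$ is the tangent to $\Phi$ at $z'$, and
\[
D_\Phi(r\|z')=\Phi(r)+a(r)\quad\text{on }C.
\]
If $z'=0$, this identity still holds almost everywhere on $C$, since $r=0$ there and both sides vanish. Now
\[
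\int_Ca(r)\,\mathrm dU=\pi R(C)\,\ell_1(u)+(1-\pi)U(C)\,\ell_{-1}(u)=M(C)\,\Lb(\eta(C)),
\]
and we sum over the cells. The term $\E_U[\Phi(r)]$ is finite because $r$ and $\Lb$ are bounded. \qed

\subsection{Proof of Theorem \ref{th-boost}}

Let a finite partition $\Part'$ refine $\Part$. The posterior of a cell $C\in\Part$ is the $M$-average of the posteriors of its parts $S\in\Part'$, and $L$ is affine in its first argument. Therefore
\begin{equation}\label{eq-refine}
\LL(\Part)-\LL(\Part')=\sum_{C\in\Part}\ \sum_{S\in\Part',\,S\subseteq C}M(S)\,\big[L(\eta(S),\eta(C))-\Lb(\eta(S))\big]\;\ge\;0.
\end{equation}

\begin{applemma}\label{lem-split}
Let $A$ be a union of cells of $\Part$, and let $\Part'$ be obtained by cutting these cells along $\p$. If $\sum_{C\subseteq A}M(C)\,w(C)\,e(C,\p)\ge\varepsilon M(A)$ for some $\varepsilon\in(0,1]$, then $\LL(\Part)-\LL(\Part')\ge c(\varepsilon)\,M(A)$.
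\end{applemma}

\begin{proof}
Put $t:=\varepsilon/2$. Let $S$ be a part of a cell $C\subseteq A$, and write $u:=\eta(C)$ and $v:=\eta(S)$. We claim that
\begin{equation}\label{eq-step}
L(v,u)-\Lb(v)\ge\omega(t)\,(|v-u|-t).
\end{equation}
This is clear if $|v-u|\le t$. That covers $u\in\{0,1\}$, because then $v=u$. Otherwise, let $s\in(0,1)$ be the point reached by moving from $u$ a distance $t$ towards $v$. Using properness first at $v$ and then at $s$,
\begin{align*}
L(v,u)-\Lb(v)&\ge L(v,u)-L(v,s)\\
&=[L(s,u)-\Lb(s)]+(v-s)(\psi(s)-\psi(u))\;\ge\;(|v-u|-t)\,\omega(t).
\end{align*}
This proves the claim. Next, for $u\in(0,1)$,
\begin{equation}\label{eq-move}
M(S)(v-u)=(1-u)\,\pi R(S)-u\,(1-\pi)U(S)=M(C)\,u(1-u)\,\big[R(S\mid C)-U(S\mid C)\big].
\end{equation}
Adding absolute values over the parts of $C$ gives $\sum_SM(S)\,|\eta(S)-u|=M(C)\,w(C)\,e(C,\p)$. For $u\in\{0,1\}$, both sides of this last identity are zero. Inserting \eqref{eq-step} into \eqref{eq-refine} thus yields
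\[
\LL(\Part)-\LL(\Part')\ge\omega(t)\sum_{C\subseteq A}M(C)\,\big(w(C)\,e(C,\p)-t\big)\ge\omega(t)\,(\varepsilon-t)\,M(A)=c(\varepsilon)\,M(A).\qedhere
\]
\end{proof}

By Lemma~\ref{lem-risk}, $\Delta_J=\LL(\Part_0)-\LL(\Part_J)$. Put $H:=\sum_{n=1}^{J/T}1/n$, so that $H\ge\log(1+J/T)$.

\medskip\noindent\textbf{Part (i)} Some tree receives at least $J/T$ splits. Apply Lemma~\ref{lem-split} to the successive partitions of this tree alone, with $A$ the leaf being split. The leaf is a single cell, so by (b) we may take $\varepsilon=\gamma\beta$. By (a), the $n$th split of the tree lowers its $\LL$ by at least $c(\gamma\beta)/n$. Since $\Part_J$ refines the final partition of the tree, \eqref{eq-refine} gives $\Delta_J\ge c(\gamma\beta)\,H$.

For the stated value of $\beta$, note that $M(A_j)\le B\,U(A_j)$. So $1-\eta(A_j)\ge(1-\pi)/B$, and (c) gives $w(A_j)\ge2\rho(1-\pi)/B$.

\medskip\noindent\textbf{Part (ii)} Apply Lemma~\ref{lem-split} to $\Part_{j-1}$ and $A_j$. By (b$^*$) and (c$^*$) we may take $\varepsilon=\gamma\rho$. By (a$^*$),
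\[
\Delta_J\ge c(\gamma\rho)\sum_{j=1}^JM(A_j)\ge c(\gamma\rho)\sum_{j=1}^J\frac1{\lceil j/T\rceil}=c(\gamma\rho)\,TH.
\]
The assertions about $\kappa$ in both parts follow from Lemma~\ref{lem-c}. \qed

\subsection{Proof of Proposition \ref{prop-ex}}

We have $\LL(\Part_0)=\Lb(1/2)$, and concavity gives $\LL(\Part_J)\ge\min\{\Lb(0),\Lb(1)\}$. So $\Delta_J\le K$. Since $\gamma^2\rho^2/8=1/512$, it remains to check the assumptions.

In \textsc{repeat} and \textsc{fresh}, a root is strictly heavier than any other leaf. So the $T$ iterations split the $T$ roots. Then $A_j=\X$, $M(A_j)=1$, $\eta(A_j)=1/2$ and $e(A_j,\p_j)=1/4$. This gives (a), (a$^*$), (b), (c) and (c$'$).

In \textsc{repeat}, the cells after the first split are $\{0\}$ and $\{1\}$. Their $M$-masses are $3/8$ and $5/8$, and their posteriors are $1/3$ and $3/5$. Their weights, like that of $\X$, are at least $4/9$, which gives (c$^*$). Also $G_J=R$, so $\DD(R,G_J)=0$. For the square loss, $\Lb(u)=u(1-u)$ and $\psi(u)=2u-1$, so $\kappa_\ell=2$ and
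\[
\DD(R,G_0)=\Delta_J=\frac14-\frac38\cdot\frac29-\frac58\cdot\frac6{25}=\frac1{60}.
\]
This gives the values in Table~\ref{tab-intro}.

In \textsc{fresh}, a coordinate already used leaves the partition unchanged. An unused one has edge $1/4$ on every cell, and all cells have positive weight, so it strictly lowers $\LL$ by Lemma~\ref{lem-split}. Every iteration therefore picks an unused coordinate, and (b$^*$) holds.

In \textsc{path}, iteration $j$ splits the leaf containing $(1,\dots,1)$. Indeed, by induction this leaf fixes $j-1<d$ coordinates. Its $R$-mass is $\theta^{j-1}\ge1-(j-1)/(2J)>1/2$, so it is the heaviest. Its $U$-mass is $2^{1-j}\le\theta^{j-1}$, which gives (c). Any free coordinate has edge $\theta-1/2\ge1/4$, which gives (b). Finally, $M(A_1)=1$ and $M(A_j)\ge1/4+2^{-j}\ge1/j$ for $j\ge2$, which gives (a). \qed

\end{document}
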